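# Beyond a Fixed Viewpoint: Minimax Risk and Regret for Sum-Log-Concave Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Achab's guarantee for cross gradient descent applies only against parameters that share a prescribed cross gradient. This paper determines what can be guaranteed against all parameters in a ball of radius $D$, in the worst case over the dimension. Each loss is the negative logarithm of a sum of $S\ge2$ log-concave functions with $B$-Lipschitz logarithms. Let $L=BD\ge1$ and fix $S$. From $n\ge L^3$ i.i.d. losses, the minimax excess risk is $\Theta(L^{3/2}/\sqrt n)$. Over $T\ge L^3$ rounds against an oblivious adversary, the minimax regret is $\Theta(L^{3/2}\sqrt{T\log(eT/L^3)})$. Hence, unlike in the convex case, online learning has a strictly slower rate than statistical learning. The lower bounds need only two summands. The upper bounds are information-theoretic, and their constants grow at most like $\log\log S$.

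## 1 Introduction

For convex $B$-Lipschitz losses on a Euclidean ball of radius $D$, the optimal regret is of order $BD\sqrt T$ and the optimal excess risk is of order $BD/\sqrt n$ (Nemirovski & Yudin, 1983; Zinkevich, 2003). Neither depends on the dimension. For general non-convex Lipschitz losses, global guarantees grow with the dimension (Agarwal et al., 2019). Other approaches control a local notion of regret (Hazan et al., 2017), or require one reparameterization that makes every loss convex (Ghai et al., 2022; Barakat et al., 2026).

The closest work to ours is that of Achab (2023). It introduces sum-log-concave losses and proves that cross gradient descent (XGD) attains the convex rate against a set of comparators determined by a hyperparameter $\mu$. It also asks how to choose $\mu$ adaptively. We determine how far such a guarantee extends, for any learner, when the losses arrive as data and the comparator ranges over the whole ball.

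Uniform convergence cannot answer this question, since it is not dimension-free even for convex losses (Shalev-Shwartz et al., 2010). Our lower bounds adapt the random convex bumps of Feldman (2016). Our upper bounds build on minimax duality (Abernethy et al., 2009), information-theoretic regret analysis (Russo & Van Roy, 2016; Bubeck et al., 2015) and chaining of mutual information (Asadi et al., 2018). The sharp logarithmic factors come from showing that one gradient can stand in for the gradients at many scales.

**Key contributions.** Let $S\ge2$, $L=BD\ge1$ and $n,T\ge L^3$. Set
$$r=\min(L,\log_2S),\qquad \kappa=1+\log r .$$

1. The minimax excess risk from $n$ i.i.d. losses, in the worst dimension, satisfies
$$L^{3/2}/\sqrt n\ \lesssim\ \mathsf{Risk}_n\ \lesssim\ \sqrt\kappa\,L^{3/2}/\sqrt n .$$
2. The corresponding minimax regret against an oblivious adversary satisfies
$$L^{3/2}\sqrt{T\log(eT/L^3)}\ \lesssim\ \mathsf{Reg}_T\ \lesssim\ L^{3/2}\sqrt T\left(\sqrt{\log(eT/L^3)}+\kappa\right).$$

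The bounds match up to constants whenever $S$ or $L$ is bounded. We make no claim of computational efficiency.

**Notations.** The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $C$ is an absolute constant that may change between occurrences. Entropy and mutual information are written $H$ and $I$. A random vector $X$ is *$\sigma$-sub-Gaussian given $\mathcal G$* if $\mathbb E[e^{\langle z,X\rangle}\mid\mathcal G]\le e^{\sigma^2\|z\|^2/2}$ for all $z$. It is then conditionally centered, its conditional covariance is at most $\sigma^2\mathrm{Id}$, and $\mathbb E[\langle z,X\rangle^4\mid\mathcal G]\lesssim\sigma^4\|z\|^4$. By Jensen's inequality, the property passes to $\mathbb E[X\mid\mathcal H]$ for $\mathcal H\supseteq\mathcal G$.

## 2 Motivation

For $F=-\log\sum_se^{-\ell_s}$, XGD follows the cross gradient $\sum_s\mu_s\nabla\ell_s$. Define the weights
$$\pi_s(\theta)=e^{F(\theta)-\ell_s(\theta)} .$$
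Theorem 4.2 of Achab (2023) compares the iterates with the set $\mathcal E(\mu)$ of points $\eta$ for which $\pi(\eta)$ and $\mu$ give the same cross gradient field. With a tuned constant step size, the average gap is at most $BD/\sqrt T$ for such points within distance $D$ of the start.

**Example 2.1 (An uninformative comparator).** Let $F(\theta)=-\log(e^\theta+e^{-\theta})$ and $\mu=(\frac12,\frac12)$. Then $\mathcal E(\mu)=\{0\}$, and $0$ is the global maximizer of $F$.

The useful choice of $\mu$ depends on the unknown optimum. The results below measure the price of not knowing it.

## 3 Main assumption

### 3.1 Losses and learners

**Assumption 1.** Each loss has the form $F=-\log\sum_{s=1}^Se^{-\ell_s}$, where every $\ell_s:\mathbb R^m\to\mathbb R$ is convex, differentiable and $B$-Lipschitz.

We rescale so that $B=1$ and the parameter set $\Theta$ is the centered ball of radius $L\ge1$. Then $F$ is $1$-Lipschitz. Additive constants are irrelevant, so we normalize $F(0)=0$.

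A learner may randomize, outputs points of $\Theta$, and observes past losses in full, including their partial losses $\ell_s$. For a law $P$ on losses, let $R_P=\mathbb E_{F\sim P}F$. Define
$$\mathsf{Risk}_n=\sup_m\inf_{\hat\theta}\sup_P\Big(\mathbb E R_P(\hat\theta)-\min_\Theta R_P\Big),$$
$$\mathsf{Reg}_T=\sup_m\inf_{(\hat\theta_t)}\sup_{F_1,\dots,F_T}\Big(\mathbb E\sum_tF_t(\hat\theta_t)-\min_\Theta\sum_tF_t\Big).$$
Here $\hat\theta$ uses $n$ independent draws from $P$, and $\hat\theta_t$ uses $F_{<t}$.

### 3.2 Cross convexity along random steps

The definition of $\pi$ gives the identity behind Achab's cross convexity lemma:
$$\sum_s\pi_s(\theta^+)\big(\ell_s(\theta)-\ell_s(\theta^+)\big)=F(\theta)-F(\theta^+)+D_{\rm KL}\big(\pi(\theta^+)\|\pi(\theta)\big).\tag{1}$$
For $\theta,\theta^+\in\Theta$, put
$$\lambda_s=\langle\nabla\ell_s(\theta),\theta^+-\theta\rangle,\qquad \beta_s(\theta,\theta^+)=\ell_s(\theta^+)-\ell_s(\theta)-\lambda_s\in[0,4L].$$
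Define $\Lambda$, $U$ and $W$ by
$$\Lambda=\sum_s\pi_s(\theta)\lambda_s,\qquad \Lambda-U=-\log\sum_s\pi_s(\theta)e^{-\lambda_s},\qquad F(\theta^+)-F(\theta)=\Lambda-U+W .$$
Jensen's inequality gives $U\ge0$, and $\beta_s\ge0$ gives $W\ge0$. The three displayed quantities lie in $[-2L,2L]$, so $U,W\le4L$.

**Definition 3.1 (Step).** A random triple $(F,\theta,\theta^+)$ is a *$\sigma$-step* if $\theta^+-\theta$ is $\sigma$-sub-Gaussian given $(F,\theta)$. Its *cost* is
$$u=\mathbb EU+v/L,\qquad\text{where }v=\mathbb E\sum_s\pi_s(\theta)\lambda_s^2 .$$

Every step has $\mathbb E\Lambda=0$ and $\mathbb E\Lambda^2\le v$. In particular, $\mathbb EF(\theta^+)\ge\mathbb EF(\theta)-u$.

**Lemma 3.2 (One step).** A $\sigma$-step satisfies:

1. $u\le\omega(\sigma):=4\sigma\min(\sigma,\sqrt r)$, and $u\le2v+C\sigma^3$ if $\sigma\le1$.
2. $\mathbb E\big[\sum_s\pi_s(\theta^+)\beta_s(\theta,\theta^+)+\frac12D_{\rm KL}(\pi(\theta^+)\|\pi(\theta))\big]\le\mathbb E[F(\theta^+)-F(\theta)]+\sigma^2$.

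*Proof.* We have $\mathbb EU=\mathbb E\log\sum_s\pi_s(\theta)e^{-\lambda_s}$. This is at most $\sigma^2/2$ by Jensen's inequality. It is also at most $2L$, hence at most $\sigma\sqrt L$. Moreover, it is at most $\mathbb E\max_s(-\lambda_s)\le\sigma\sqrt{2\log S}$. Together with $v\le\min(\sigma^2,4L^2)\le 2L\sigma$, these bounds give $u\le\omega(\sigma)$. For $\sigma\le1$, Taylor expansion gives
$$\mathbb EU\le\mathbb E\sum_s\pi_s(\theta)(e^{-\lambda_s}-1+\lambda_s)\le v/2+C\sigma^3 .$$

For part 2, let $d=D_{\rm KL}(\pi(\theta^+)\|\pi(\theta))$. By (1),
$$F(\theta^+)-F(\theta)=\sum_s\pi_s(\theta^+)(\lambda_s+\beta_s)+d .$$
The Gibbs variational inequality gives
$$-\sum_s\pi_s(\theta^+)\lambda_s\le\tfrac12d+\tfrac12\log\sum_s\pi_s(\theta)e^{-2\lambda_s}.$$
The last term has expectation at most $\sigma^2$. ∎

**Lemma 3.3 (Change of measure).** If $D_{\rm KL}(\mathsf P\|\mathsf Q)\le\iota$ and $|V|\le b$, then
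$$|\mathbb E_{\mathsf P}V-\mathbb E_{\mathsf Q}V|\le2\sqrt{\iota\min(\mathbb E_{\mathsf P}V^2,\mathbb E_{\mathsf Q}V^2)}+b\iota .$$
If also $V\ge0$, each of the two means is at most twice the other plus $2b\iota$.

*Proof.* The densities satisfy $|p-q|\le2\sqrt q\,|\sqrt p-\sqrt q|+(\sqrt p-\sqrt q)^2$, and symmetrically. Apply Cauchy–Schwarz and $\int(\sqrt p-\sqrt q)^2\le\iota$. For the last claim, use $V^2\le bV$. ∎

The next lemma replaces the gradients at $\theta$ by those at another point.

**Lemma 3.4 (Gradient transfer).** Let $\sigma\le\rho\le1$. Let $\bar\theta\in\Theta$ be a random point and $\bar\pi$ a random probability vector. Suppose that $X=\theta^+-\theta$ is $\sigma$-sub-Gaussian given $(F,\theta,\bar\theta,\bar\pi)$, and that
$$\mathbb E[F(\theta^+)-F(\theta)]\lesssim\rho\sigma,\qquad \mathbb E\sum_s\pi_s(\theta)\min(1,\beta_s(\bar\theta,\theta))\lesssim\rho\sigma,\qquad \mathbb E\|\bar\pi-\pi(\theta)\|_1\lesssim\rho .$$
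Then
$$u\le4\,\mathbb E\sum_s\bar\pi_s\langle\nabla\ell_s(\bar\theta),X\rangle^2+C\rho^{2/3}\sigma^2 .$$

*Proof.* Write $\tilde{\mathbb E}$ for $\mathbb E\sum_s\pi_s(\theta)$. Lemma 3.2(2), followed by Lemma 3.3 on the index $s$, gives $\tilde{\mathbb E}\min(1,\beta_s(\theta,\theta^+))\lesssim\rho\sigma$. Set
$$\zeta_s=\langle\nabla\ell_s(\bar\theta)-\nabla\ell_s(\theta),X\rangle=\beta_s(\bar\theta,\theta)+\beta_s(\theta,\theta^+)-\beta_s(\bar\theta,\theta^+).$$
Then
$$(\zeta_s)_+\le\min(1,\beta_s(\bar\theta,\theta))+\min(1,\beta_s(\theta,\theta^+))+\zeta_s^2 .$$
Since $\tilde{\mathbb E}\zeta_s=0$ and $\tilde{\mathbb E}\zeta_s^2\le4\sigma^2$, we obtain $\tilde{\mathbb E}|\zeta_s|\lesssim\rho\sigma$. Hölder's inequality now improves the second moment:
$$\tilde{\mathbb E}\zeta_s^2\le(\tilde{\mathbb E}|\zeta_s|)^{2/3}(\tilde{\mathbb E}\zeta_s^4)^{1/3}\lesssim\rho^{2/3}\sigma^2 .$$
Hence $v\le2\tilde{\mathbb E}\langle\nabla\ell_s(\bar\theta),X\rangle^2+C\rho^{2/3}\sigma^2$. Replacing $\pi(\theta)$ by $\bar\pi$ costs at most $2\sigma^2\mathbb E\|\bar\pi-\pi(\theta)\|_1$. Lemma 3.2(1) completes the proof. ∎

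### 3.3 Entropy properties

The first property is an elementary relative of the measure decompositions of Austin (2018) and Eldan (2020).

**Lemma 3.5 (Splitting).** Let $\xi$ be a random vector with finitely many values, and let $\sigma>0$. There is a function $M$ of $\xi$ such that $\xi-\mathbb E[\xi\mid M]$ is $\sigma$-sub-Gaussian given $M$, and
$$H(M)\lesssim\sigma^{-2}\,\mathbb E\|\mathbb E[\xi\mid M]-\mathbb E\xi\|^2 .$$

*Proof.* Among partitions $M$ of the support, maximize $\mathbb E\|\mathbb E[\xi\mid M]-\mathbb E\xi\|^2-c\sigma^2H(M)$. Comparison with the trivial partition gives the entropy bound.

Fix a cell, a unit vector $z$ and $x>0$. Let $p$ be the probability, within the cell, that $\langle z,\xi-\mathbb E[\xi\mid M]\rangle\ge x$. Per unit mass of the cell, splitting off this event raises the first term by at least $px^2$ and the entropy by at most $p\log(e/p)$. Maximality forces $p\le e^{1-x^2/(c\sigma^2)}$. For a small absolute constant $c$, these tails imply the required moment generating function bound (Vershynin, 2018, Proposition 2.5.2). ∎

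We apply this lemma to conditional laws, breaking ties in a fixed order.

**Lemma 3.6 (Information accounting).** Let a finite-valued variable $\Xi$ determine $F_1,\dots,F_T$. For any variables $Z_1,\dots,Z_T$, put $\mathsf C=\sum_tI(\Xi;Z_t\mid Z_{<t},F_{<t})$. Then
$$\sum_tI(F_t;Z_{\le t}\mid F_{<t})\le\mathsf C,\qquad \max_tI(\Xi;Z_{\le t}\mid F_{<t})\le\mathsf C .$$

*Proof.* Let $J_t=I(\Xi;Z_{\le t}\mid F_{<t})$ and $I_t=I(F_t;Z_{\le t}\mid F_{<t})\le J_t$. The chain rule gives $J_{t+1}=J_t-I_t+I(\Xi;Z_{t+1}\mid Z_{\le t},F_{\le t})$. Sum over $t$. ∎

## 4 Lower bounds

The construction hides a subspace on whose sphere every point is optimal. This freedom lets us hide another subspace inside it.

**Lemma 4.1 (Hidden subspace).** Let $E\subseteq\mathbb R^m$ have dimension $k=1000d\ge L^2$, with $d$ an integer, and let $n\ge1$. There are $d$-dimensional subspaces $E_1,\dots,E_N\subset E$ and laws $P_1,\dots,P_N$ on losses with $S=2$ such that the following holds. If $i$ is uniform and $\hat\theta$ uses at most $n$ samples from $P_i$, then
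$$\mathbb E\Big[R_{P_i}(\hat\theta)-\max_{\eta\in E_i,\ \|\eta\|=L}R_{P_i}(\eta)\Big]\gtrsim\min\Big(\frac{L^2}k,\frac{L^{3/2}}{\sqrt n}\Big).$$

*Proof.* **(i) Subspaces.** Take $N=\lceil e^{10d}\rceil$ independent uniform isometric embeddings $O_j:\mathbb R^d\to E$. For a $1/4$-net of the unit sphere of $\mathbb R^d$ with at most $9^d$ points, $\|O_i^\top O_j\|$ is at most twice the maximum of $\langle O_ix,O_jy\rangle$ over the net. For $i\ne j$, each such inner product exceeds $1/4$ with probability at most $e^{-k/32}$. Since $N^281^de^{-k/32}<1$, we can fix embeddings with $\|O_i^\top O_j\|\le1/2$ for all $i\ne j$.

Let $E_j$ be their ranges, and define
$$\mathcal K=\operatorname{conv}\bigcup_j(E_j\cap\Theta),\qquad \rho_j(\theta)=\|O_j^\top\theta\|/L,\qquad h_j=(8\rho_j-7)_+ .$$
On $\Theta$ we have $\rho_i+\rho_j\le\sqrt3<7/4$ for $i\neq j$. So at most one $h_j$ is nonzero there, and it is at most $1$.

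**(ii) Losses.** Let $w$ be uniform on the unit sphere of $E$. For $\theta\in E$, write $\phi(\|\theta\|)=\mathbb E\log\cosh(\langle w,\theta\rangle/4)$. The function $\phi$ is convex and $\phi(0)=0$.

A coordinate of $w$ has variance $1/k$, and exceeds $1/(2\sqrt k)$ in absolute value with probability bounded below. Since $k\ge L^2$, it follows that $L^2/k\lesssim\phi(L)\le L^2/(32k)$. Set
$$p=2\phi(L)/L\le1/16,\qquad \delta=\min\big(p,\sqrt{pd/n}\big).$$
Under $P_i$, draw $w$ and independent Bernoulli variables $b_j$. Their mean is $p$ for $j\ne i$ and $p-\delta$ for $j=i$. Let
$$g(\theta)=\tfrac12\operatorname{dist}(\theta,\mathcal K)+\tfrac L{32}\max_jb_jh_j(\theta),\qquad F(\theta)=g(\theta)-\log\cosh(\langle w,\theta\rangle/4).$$
The partial losses $g\pm\langle w,\cdot\rangle/4+\log2$ are convex and $1$-Lipschitz. Mollifying $g$ makes them differentiable at an arbitrarily small uniform error, so it suffices to analyze $F$.

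**(iii) Risk.** The terms of $F$ other than the distance are together $1/2$-Lipschitz. Hence projection onto $\mathcal K$ cannot increase $F$, and we may assume $\hat\theta\in\mathcal K$.

For $\theta\in\mathcal K$, let $\rho=\max_j\rho_j(\theta)$. Then $\|\theta\|^2\le\max_{y\in\mathcal K}\langle\theta,y\rangle=L^2\rho$. Therefore
$$\phi(\|\theta\|)\le\phi(L)\sqrt\rho\le\phi(L)\Big(1-\frac{1-\rho}2\Big),\qquad \sum_jh_j(\theta)\ge1-8(1-\rho).$$
Our choice of $p$ makes the terms in $1-\rho$ cancel, giving
$$R_{P_i}(\theta)\ge-\phi(L)+\tfrac L{32}\big(p-\delta h_i(\theta)\big).$$
At every $\eta\in E_i$ of norm $L$, equality holds and $h_i(\eta)=1$. The difference in the statement is thus at least $\frac{L\delta}{32}(1-h_i(\hat\theta))$.

**(iv) Testing.** Compare each $P_i$ with the law in which every $b_j$ has mean $p$. This shows that the samples carry information at most $n\delta^2/(p(1-p))\le2d$ about $i$. By Fano's inequality,
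$$\mathbb P\big(h_i(\hat\theta)>0\big)\le\frac{2d+\log2}{\log N}<\frac12 .$$
The expected difference is at least $L\delta/64$, and $p\asymp L/k$ gives the claim. ∎

**Theorem 4.2 (Lower bounds).** For $S\ge2$, $L\ge1$ and $n,T\ge L^3$,
$$\mathsf{Risk}_n\gtrsim L^{3/2}/\sqrt n,\qquad \mathsf{Reg}_T\gtrsim L^{3/2}\sqrt{T\log(eT/L^3)} .$$

*Proof.* A summand can be divided into equal parts, so it suffices to treat $S=2$. The first bound is Lemma 4.1 with $d=\lceil L^2\rceil$.

For the second, let $J=1+\lfloor\frac17\log_{10}(T/L^3)\rfloor$ and $m=1000^J\lceil L^2\rceil$. Divide the rounds into $J$ phases of nearly equal length, and start with $E=\mathbb R^m$. In each phase, apply Lemma 4.1 to $E$ with $n$ equal to the phase length. Draw a fresh uniform index $i$, sample the phase's losses from $P_i$, and then replace $E$ by $E_i$. The whole sequence can be drawn in advance.

Choose $\eta$ of norm $L$ in the final subspace. It belongs to the hidden subspace of every phase. Applying the lemma conditionally on earlier phases, each round has expected regret against $\eta$ at least a constant times
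$$\min\big(1000^{-J},\sqrt{L^3J/T}\big).$$
Since $J10^{6J}\le10^{7J}\le10^7T/L^3$, this minimum is $\gtrsim\sqrt{L^3J/T}$. Sum over the $T$ rounds. ∎

## 5 Upper bounds

### 5.1 Reduction to Bayesian problems

By the Arzelà–Ascoli theorem, the losses have arbitrarily fine finite nets in the uniform norm on $\Theta$. Choose a net within the class, fix a decomposition for each member, and let the learner round its observations to the net. Discretize $\Theta$ as well.

There are now finitely many deterministic learners. By the minimax theorem, the optimal worst-case performance is the supremum of the Bayes performances over finitely supported priors. Our bounds do not depend on the nets, so the rounding errors can be sent to zero. We may therefore assume that the learner knows the law of a finite-valued variable $\Xi$ that determines the losses and the optimal comparator $\eta$.

A *decoupled copy* $F_t'$ has the law of $F_t$ given $F_{<t}$, and is conditionally independent of everything else given $F_{<t}$. Primed quantities are computed with this copy. The divergence between the laws of $(F_t,Z,F_{<t})$ and $(F_t',Z,F_{<t})$ is $I(F_t;Z\mid F_{<t})$, so Lemma 3.3 compares primed and unprimed means.

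Throughout, $\sigma_k=2^{-k}$ and $k_0=-\lceil\log_2L\rceil$. By Hoeffding's lemma, any random point of $\Theta$ is $\sigma_{k_0}$-sub-Gaussian after centering. Summing geometric series gives
$$\sum_{k_0\le k\le2}\frac{\omega(\sigma_k)}{\sigma_k^2}\lesssim\kappa,\qquad \sum_{k_0\le k\le2}\frac{\sqrt{\omega(\sigma_k)}}{\sigma_k}\lesssim\kappa .\tag{2}$$

### 5.2 Independent losses

**Theorem 5.1 (Excess risk).** For $S\ge2$, $L\ge1$ and $n\ge1$, we have $\mathsf{Risk}_n\lesssim\sqrt\kappa\,L^{3/2}/\sqrt n$.

*Proof.* The output $0$ has excess risk at most $L$, and $\mathsf{Risk}_n$ is nonincreasing in $n$. So it suffices to bound the Bayes risk with $2n$ samples when $\epsilon:=L^{3/2}/\sqrt n<L$. Let $K$ be the least integer with $\sigma_K^2\le\epsilon$. Here $\Xi=(P,F_1,\dots,F_{2n})$, and $\eta$ is a minimizer of $R_P$ determined by $P$.

**(i) A comparator nearly independent of the next sample.** For $t=1,\dots,n+1$, let $Z_t$ be given by Lemma 3.5 at scale $\sigma_K$, applied to the law of $\eta$ given $(F_{<t},Z_{<t})$. Put $\xi_t=\mathbb E[\eta\mid F_{<t},Z_{\le t}]$. This is a function of $(P,F_{<t})$.

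Orthogonality of martingale increments gives
$$\sum_tH(Z_t\mid Z_{<t},F_{<t})\lesssim L^2/\epsilon=n\epsilon/L,\qquad \sum_{t\le n}\mathbb E\|\xi_{t+1}-\xi_t\|\le L\sqrt n\le n\epsilon .$$
Since $(F_t,\xi_{t+1},\eta)$ is a $\sigma_K$-step,
$$0\le\mathbb E[R_P(\xi_t)-R_P(\eta)]=\mathbb E[F_t(\xi_t)-F_t(\eta)]\le4\epsilon+\mathbb E\|\xi_{t+1}-\xi_t\| .$$
By Lemma 3.6 and averaging, there is a $t\le n$ for which $\xi=\xi_t$ and $F=F_t$ satisfy
$$\mathbb E[R_P(\xi)-R_P(\eta)]\lesssim\epsilon,\qquad I(F;\xi\mid F_{<t})\lesssim\epsilon/L,\qquad H(\xi\mid F_{<t})\lesssim L^2/\epsilon .\tag{3}$$
Fix this $t$. Every $\Theta$-valued function $\theta$ of $(\xi,F_{<t})$ has $\mathbb EF(\theta)=\mathbb ER_P(\theta)\ge\mathbb ER_P(\eta)$, and hence
$$\mathbb E[F(\xi)-F(\theta)]\le C\epsilon .\tag{4}$$

**(ii) Almost orthogonal scales.** We construct increasing $\sigma$-fields $\mathcal G_k$, from $\mathcal G_{k_0}=\sigma(F_{<t})$ to $\mathcal G_{K+1}=\sigma(F_{<t},\xi)$. Write
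$$\theta_k=\mathbb E[\xi\mid\mathcal G_k],\qquad X_k=\theta_{k+1}-\theta_k,\qquad \Sigma_k=\sigma_k^{-2}\,\mathbb E[X_kX_k^\top\mid\mathcal G_k].$$
For $k_0<k\le K$, obtain $\mathcal G_k$ by applying Lemma 3.5 at scale $\sigma_k$, conditionally on $\mathcal G_{k-1}$, to $Q_k^{1/2}\xi$, where
$$Q_k=\mathrm{Id}+\sum_{k_0\le j\le k-2}2^{k-j}\Sigma_j .$$
As $Q_k\succeq\mathrm{Id}$, the vector $\xi-\theta_k$ is $\sigma_k$-sub-Gaussian given $\mathcal G_k$, and $\Sigma_k\preceq\mathrm{Id}$.

Moreover $Q_k^{1/2}\Sigma_kQ_k^{1/2}\preceq\mathrm{Id}$, which implies $\|\Sigma_j^{1/2}\Sigma_k^{1/2}\|^2\le2^{j-k}$ for $j\le k-2$. As in Cotlar's almost orthogonality lemma, $\sum_k\Sigma_k$ has the same norm as the block matrix $(\Sigma_j^{1/2}\Sigma_k^{1/2})_{j,k}$. Summing the block norms along a row gives
$$\sum_k\Sigma_k\preceq C\,\mathrm{Id}\quad\text{almost surely}.\tag{5}$$

The entropy bound of Lemma 3.5 and $\operatorname{tr}(\Sigma_j\Sigma_{k-1})\le\operatorname{tr}\Sigma_j$ give
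$$\sigma_k^2H(\mathcal G_k\mid\mathcal G_{k-1})\lesssim\sigma_{k-1}^2\,\mathbb E\operatorname{tr}(Q_k\Sigma_{k-1})\lesssim\sum_{j<k}2^{j-k}\,\mathbb E\|X_j\|^2 .$$
Let $H_k=H(\mathcal G_k\mid F_{<t})$. Using $\sum_j\mathbb E\|X_j\|^2\le L^2$, and (3) for $k=K+1$, we obtain
$$\sum_{k\le K+1}\sigma_k^2H_k\lesssim L^2 .\tag{6}$$

**(iii) Near-optimality controls the variance.** For $k_0\le k\le K$, let $u_k$ be the cost of the $\sigma_k$-step $(F',\theta_k,\theta_{k+1})$. Define
$$\Omega_k=\epsilon+\sum_{j\ge k}u_j\lesssim\sigma_k^2,\qquad w_k=\sum_{j\ge k}\mathbb EW_j',\qquad \Delta_k=F(\xi)-F(\theta_k).$$
Since $\Delta_k'=\sum_{j\ge k}(\Lambda_j'-U_j'+W_j')$ and $|\Delta_k'|\le2L$,
$$(\Delta_k')^2\le\Big(\sum_{j\ge k}\Lambda_j'\Big)^2+4L\sum_{j\ge k}(U_j'+W_j').$$
The $\Lambda_j'$ are martingale differences, so $\mathbb E(\Delta_k')^2\lesssim L(\Omega_k+w_k)$. By (3), (4) and Lemma 3.3,
$$w_k-\Omega_k\le\mathbb E\Delta_k'\le C\epsilon+C\sqrt{\epsilon(\Omega_k+w_k)} .$$
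Hence $w_k\lesssim\Omega_k$. Applying Lemma 3.3 to $\Delta_k$ and to $\Delta_k^2$ now yields
$$|\mathbb E\Delta_k'|+|\mathbb E\Delta_k|\lesssim\Omega_k,\qquad \mathbb E\Delta_k^2\lesssim L\Omega_k .\tag{7}$$

**(iv) One gradient for all fine scales.** We claim that
$$\sum_{k=k_0}^Ku_k/\sigma_k^2\lesssim\kappa .\tag{8}$$
By (2) and $u_K\le4\sigma_K^2$, only the levels $0\le k<K$ need attention. Assume that there is at least one.

Let $d_k=D_{\rm KL}(\pi(\xi)\|\pi(\theta_k))\in[0,4L]$. Lemma 3.2(2) for $(F',\theta_k,\xi)$, together with (7), gives $\mathbb Ed_k'\lesssim\sigma_k^2$. Lemma 3.3 then gives $\mathbb Ed_k\lesssim\sigma_k^2$.

Choose weights $c_k=3^kc_0$ for $0\le k<K$ that sum to one, and set $\bar\theta=\sum_kc_k\theta_k$. Consider
$$\Gamma=\sum_kc_k\sum_s\pi_s(\xi)\beta_s(\bar\theta,\theta_k)\in[0,4L].$$
The gradient terms in $\Gamma$ cancel. Applying (1) at each $\theta_k$ and at $\bar\theta$ therefore gives
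$$\Gamma\le\sum_kc_k(d_k-\Delta_k)+F(\xi)-F(\bar\theta).$$
By (4) and (7), $\mathbb E\Gamma\lesssim\sum_kc_k4^{-k}+\epsilon\lesssim c_0$, because $c_0\asymp3^{-K}$ and $\epsilon\asymp4^{-K}$. Lemma 3.3 gives $\mathbb E\Gamma'\lesssim c_0$ as well. All terms of $\Gamma'$ are nonnegative, so
$$\mathbb E\sum_s\pi_s'(\xi)\beta_s'(\bar\theta,\theta_k)\lesssim3^{-k}.\tag{9}$$

Draw $\tilde X_k$ from the law of $X_k$ given $\mathcal G_k$, conditionally independently of everything else. The step $(F',\theta_k,\theta_k+\tilde X_k)$ still has cost $u_k$. Apply Lemma 3.4 to it with $\rho=(2/3)^k$ and $\bar\pi=\pi'(\xi)$. The first hypothesis follows from (7). The second follows from (9) and $\mathbb Ed_k'\lesssim\sigma_k^2$, by Lemma 3.3 on the index $s$. The third follows from Pinsker's inequality. We obtain
$$\frac{u_k}{\sigma_k^2}\le4\,\mathbb E\sum_s\pi_s'(\xi)\,\nabla\ell_s'(\bar\theta)^\top\Sigma_k\nabla\ell_s'(\bar\theta)+C(2/3)^{2k/3}.$$
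The gradients and weights on the right do not depend on $k$. Summing and using (5) proves (8). By geometric summation, $\sum_k\Omega_k/\sigma_k^2\lesssim\kappa$ too.

**(v) The learner.** Pick $i$ uniformly in $\{t,\dots,t+n-1\}$ and output a draw from the law of $\xi$ given $F_{<i}$. For each $i$, the expected risk is $\mathbb EF_i'(\xi)$, whereas $\mathbb EF_i(\xi)=\mathbb ER_P(\xi)$.

Let $V_{i,k}=F_i(\theta_{k+1})-F_i(\theta_k)$. Since $\theta_{k_0}$ is determined by $F_{<t}$,
$$\mathbb EF_i'(\xi)-\mathbb EF_i(\xi)=\sum_{k=k_0}^K(\mathbb EV_{i,k}'-\mathbb EV_{i,k}).$$
The triples $(F_i,\xi,F_{<t})$ all have the same law, so (7) gives $\mathbb EV_{i,k}^2\lesssim L\Omega_k$. The chain rule gives $\sum_iI(F_i;\theta_k,\theta_{k+1}\mid F_{<i})\le H_{k+1}$. By Lemma 3.3, the average over $i$ of the last display is at most a constant times
$$\sum_k\Big(\sqrt{\frac{L\Omega_kH_{k+1}}n}+\frac{LH_{k+1}}n\Big)\lesssim\sqrt{\frac Ln}\Big(\sum_k\frac{\Omega_k}{\sigma_k^2}\Big)^{1/2}\Big(\sum_k\sigma_k^2H_{k+1}\Big)^{1/2}+\frac{L^3}{n\epsilon}.$$
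By (6) and step (iv), this is $\lesssim\sqrt\kappa\,\epsilon$. Adding the first bound in (3) completes the proof. ∎

### 5.3 Adversarial losses

In the online problem, the partitions must evolve with time. We supplement them with noisy observations of $\eta$, analyzed by the Gaussian prior comparison familiar from Bayesian regression (Kakade & Ng, 2004).

We also use the I-MMSE formula (Guo et al., 2005). For square-integrable $X$ and an independent standard Gaussian vector $g$, the derivative of $I(X;\sqrt a\,X+g)$ in $a$ is half the minimum mean square error of estimating $X$. That error is nonincreasing in $a$. Hence $Y=X+\sqrt\tau g$ satisfies
$$\mathbb E\|X-\mathbb E[X\mid Y]\|^2\le2\tau I(X;Y).\tag{10}$$

**Lemma 5.2 (Gaussian hints).** Let $\eta\in\Theta$ be random. Let $A_1,\dots,A_T\succeq0$ be adapted to a filtration $(\mathcal H_t)$, with $\operatorname{tr}A_t\le1$. There are numbers $\tau_k>0$, $k\ge0$, with the following property. Put
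$$Y_{t,k}=A_t^{1/2}\eta+\sqrt{\tau_k}\,g_{t,k},\qquad e_{t,k}=\mathbb E\big\|A_t^{1/2}\big(\eta-\mathbb E[\eta\mid\mathcal H_t,Y_{\le t,k}]\big)\big\|^2,$$
where the $g_{t,k}$ are independent standard Gaussian vectors, independent of $(\eta,\mathcal H_T)$. Then
$$\sum_tI(\eta;Y_{t,k}\mid\mathcal H_t,Y_{<t,k})\le L^24^k,\qquad \sum_k4^k\sum_te_{t,k}\le3T .$$

*Proof.* Let $a_i$ be the eigenvalues of $A=\sum_tA_t$. The claim is trivial if $A=0$ almost surely. Otherwise, define
$$\psi(x)=\mathbb E\sum_i\Big(\log\Big(1+\frac{a_i}x\Big)-\frac{a_i}{x+a_i}\Big).$$
This function decreases continuously from $\infty$ to $0$. Each summand is the derivative of $x\log(1+a_i/x)$, so $\int_0^\infty\psi=\mathbb E\operatorname{tr}A\le T$. Choose $x_k$ with $\psi(x_k)=L^24^k$, and set $\tau_k=4^{-k}x_k$.

Each mutual information is at most the expected divergence from $\mathcal N(A_t^{1/2}\eta,\tau_k\mathrm{Id})$ to any law determined by $(A_{\le t},Y_{<t,k})$. Use the predictive law of linear regression with prior $\mathcal N(0,4^{-k}\mathrm{Id})$. Given $\eta$ and all the $A_t$, the chain rule sums these expected divergences to a single divergence between Gaussian laws. Its expectation is
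$$\tfrac12\psi(x_k)+\frac{x_k}{2\tau_k}\,\mathbb E\,\eta^\top A(x_k\mathrm{Id}+A)^{-1}\eta\le L^24^k .$$
This proves the first claim.

Applying (10) conditionally gives $4^k\sum_te_{t,k}\le2x_k\psi(x_k)$. The numbers $\psi(x_k)$ are geometric with ratio $4$, so
$$\sum_kx_k\psi(x_k)=\int_0^\infty\sum_{k:\,x_k\ge x}\psi(x_k)\,dx\le\frac43\int_0^\infty\psi\le\frac43T .\qquad∎$$

**Theorem 5.3 (Regret).** For $S\ge2$, $L\ge1$ and $T\ge L^3$,
$$\mathsf{Reg}_T\lesssim L^{3/2}\sqrt T\left(\sqrt{\log(eT/L^3)}+\kappa\right).$$

*Proof.* Now $\Xi=(F_1,\dots,F_T)$ and $\eta$ minimizes $\sum_tF_t$. The Bayes regret is $\sum_t(a_t^*-\mathbb EF_t(\eta))$, where
$$a_t^*=\mathbb E\min_{\theta\in\Theta}\mathbb E[F_t(\theta)\mid F_{<t}].$$
Let $K$ be the least integer with $\sigma_K^2\le L^{3/2}/\sqrt T$. Then $1\le K+1\lesssim\log(eT/L^3)$.

**(i) Hints.** Set $b_0=2$ and $b_{j+1}=\lfloor3b_j/2\rfloor$. The levels $b_j<k\le b_{j+1}$ form a *block* with *base* $b_j$. Each level $k\ge3$ thus has a base $b$ with $2k/3\le b<k$.

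We construct hints at levels $k_0<k\le K$, level by level and in time order within a level. They serve only in the analysis. Let $\mathcal G_{t,k}$ be generated by $F_{<t}$ and all hints of time at most $t$ and level at most $k$. Put $\theta_{t,k}=\mathbb E[\eta\mid\mathcal G_{t,k}]$ and $\theta_{T+1,k}=\eta$. The hint at $(t,k)$ has two parts.

- If $k\ge3$ has base $b$, the first part is $Y_{t,k}$ from Lemma 5.2, with $\mathcal H_t=\mathcal G_{t,b}$ and
$$A_t=\mathbb E\Big[\sum_s\pi'_{t,s}(\theta_{t,b})\,\nabla\ell'_{t,s}(\theta_{t,b})\nabla\ell'_{t,s}(\theta_{t,b})^\top\ \Big|\ \mathcal G_{t,b}\Big].$$
For $k\le2$ this part is absent.
- The second part is given by Lemma 3.5 at scale $\sigma_k$, applied to the law of $\eta$ given the other generators of $\mathcal G_{t,k}$.

Thus $\eta-\theta_{t,k}$ is $\sigma_k$-sub-Gaussian given $\mathcal G_{t,k}$, and $\theta_{t,k}$ is a martingale in each index.

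Apply Lemma 3.6 to all hints of level at most $k$, revealing those of a given time in increasing order of level. By martingale orthogonality, the splitting parts of level $j$ have total conditional entropy $\lesssim L^2/\sigma_j^2$. The Gaussian parts of level $j$ contribute at most $L^2/\sigma_j^2$ by Lemma 5.2. The additional conditioning in Lemma 3.6 preserves both bounds. For a Gaussian part, this is because its information equals its conditional differential entropy minus that of its noise. Therefore
$$\sum_tI_{t,k}\lesssim L^2/\sigma_k^2,\qquad\text{where }I_{t,k}=I(F_t;\mathcal G_{t,k}\mid F_{<t}).\tag{11}$$

**(ii) One round.** Fix $t$ and drop it from the notation. Let $a_k=\mathbb EF'(\theta_k)\ge a^*$ and $\omega_k=\omega(\sigma_k)$. Let $\nu$ be the first level with $a_\nu\ge a^*+\omega_\nu$, or $K$ if there is none.

For $k<\nu$, let $u_k$ be the cost of the step $(F',\theta_k,\theta_{k+1})$. Set $u_\nu=\omega_\nu$, set $u_k=0$ for $k>\nu$, and let $\Omega_k=\sum_{j\ge k}u_j$. For $k<\nu$, take the largest $\alpha_k\in[0,1]$ with $\alpha_k\mathbb EW_k'\le\Omega_k$, and put
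$$V_k=\Lambda_k-U_k+\alpha_kW_k .$$
Then $|V_k|\le2L$, $\ \mathbb E(V_k')^2\lesssim L\Omega_k$ and $V_k\le F(\theta_{k+1})-F(\theta_k)$. Moreover,
$$a_{k_0}+\sum_{k<\nu}\mathbb EV_k'\ge a^*+\omega_\nu-\omega_K .\tag{12}$$
Indeed, if every $\alpha_k$ equals $1$, the left side is $a_\nu$ and (12) follows from the definition of $\nu$. Otherwise, let $k$ be the first level with $\alpha_k<1$. The left side is then at least $a_k+\Omega_k-\sum_{k\le j<\nu}\mathbb EU_j'\ge a^*+\omega_\nu$.

Let $\delta_t=\mathbb E\|\theta_{t+1,\nu}-\theta_{t,\nu}\|$. The triple $(F,\theta_{t+1,\nu},\eta)$ is a $\sigma_\nu$-step, and $\mathbb EF(\theta_{k_0})=a_{k_0}$. Hence
$$\mathbb EF(\eta)\ge\mathbb EF(\theta_\nu)-\delta_t-\omega_\nu\ge a_{k_0}+\sum_{k<\nu}\mathbb EV_k-\delta_t-\omega_\nu .$$
Combining this with (12) and Lemma 3.3 gives
$$a^*-\mathbb EF(\eta)\le\omega_K+\delta_t+C\sum_{k<\nu}\Big(\sqrt{L\Omega_kI_{t,k+1}}+LI_{t,k+1}\Big).$$

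**(iii) Summation over rounds.** Martingale orthogonality at each level and Cauchy–Schwarz give
$$\sum_t\delta_t\le L\sqrt{T(K-k_0+1)}\lesssim L^{3/2}\sqrt{T(K+1)} .$$
Both $T\omega_K$ and $L^3/\sigma_K^2$ are $\lesssim L^{3/2}\sqrt T$. Write $\mathsf U_k=\sum_tu_{t,k}$, so that $(\sum_t\Omega_{t,k})^{1/2}\le\sum_{j\ge k}\sqrt{\mathsf U_j}$. By (11), Cauchy–Schwarz and geometric summation, the Bayes regret is at most a constant times
$$L^{3/2}\Big(\sqrt{T(K+1)}+\sum_{k=k_0}^K\sqrt{\mathsf U_k}/\sigma_k\Big).\tag{13}$$
Since $\mathsf U_k\le T\omega_k$, the levels $k\le2$ contribute $\lesssim\kappa\sqrt T$ to the sum, by (2).

**(iv) One gradient per block.** Fix a round and a level $3\le k\le\nu-2$, with base $b$. The definition of $\nu$ gives $a_{k+1}-a_k\le\omega_{k+1}$ and $a_k-a_b\le\omega_k$. Lemma 3.2(2) for the $\sigma_b$-step $(F',\theta_b,\theta_k)$, together with Pinsker's inequality, yields
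$$\mathbb E\sum_s\pi_s'(\theta_k)\beta_s'(\theta_b,\theta_k)\lesssim\sigma_b^2,\qquad \mathbb E\|\pi'(\theta_k)-\pi'(\theta_b)\|_1\lesssim\sigma_b .$$
As $\sigma_b\le\sigma_k^{2/3}$, Lemma 3.4 applies with $\bar\theta=\theta_b$, $\bar\pi=\pi'(\theta_b)$ and $\rho=\sigma_k^{1/3}$. It gives
$$u_{t,k}\le4\,\mathbb E\|A_t^{1/2}(\theta_{k+1}-\theta_k)\|^2+C\sigma_k^{20/9}\le4e_{t,k}+C\sigma_k^{20/9}.$$
The last inequality holds because $\theta_{k+1}-\theta_k$ is a conditional expectation of $\eta-\theta_k$, and $\mathcal G_{t,k}$ contains $\mathcal G_{t,b}$ and $Y_{\le t,k}$.

In each round, the two remaining levels $\nu-1$ and $\nu$ have $u_{t,k}/\sigma_k^2\le4$. Lemma 5.2 therefore gives $\sum_k\mathsf U_k/\sigma_k^2\lesssim T$ over any one block. Block $j$ has at most $b_j$ levels, and $b_{j+1}\ge\frac43b_j$. Cauchy–Schwarz within each block gives
$$\sum_{k=3}^K\sqrt{\mathsf U_k}/\sigma_k\lesssim\sum_{j:\,b_j<K}\sqrt{Tb_j}\lesssim\sqrt{TK}.$$
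Substituting into (13) completes the proof. ∎

## 6 Conclusion

Lipschitz sum-log-concave losses admit dimension-free guarantees against every comparator in a ball. For fixed $S\ge2$, $BD\ge1$ and $n,T\ge(BD)^3$, the price relative to convex losses is a factor of order $\sqrt{BD}$ with i.i.d. data. Online, there is a further factor of order $\sqrt{\log(eT/(BD)^3)}$. No rule for adapting $\mu$ in XGD can avoid these factors. Three questions remain open:

- Is the dependence on $\kappa$ necessary when $S$ and $BD$ grow together?
- For which subclasses can efficient learners attain these rates?
- What are the exact rates for specific models such as checkered regression, to which our lower bounds do not directly apply?
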